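# A General Approximation Method for Convex Minimization beyond Hilbert Spaces, with a Sharp Contraction Threshold in $L^2(Y)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Huang combined the proximal mapping of a convex function with a contraction $f$ and a nonlinear operator $F$, and proved strong convergence to a minimizer in Hilbert spaces. We study the same iteration in a uniformly convex and uniformly smooth Banach space $X$, where proximal mappings need not be nonexpansive. Let $q=\gamma\operatorname{Lip}(f)+\operatorname{Lip}(I-\mu F)$, and let $\kappa$ be the supremum of the Lipschitz constants of the metric projections in $L^2([0,1];X)$. This constant is finite exactly when $X$ is 2-uniformly convex and 2-uniformly smooth. In that case we prove strong convergence for $\kappa q<1$, under control conditions that include a growth restriction on the parameters. In Hilbert spaces $\kappa=1$ and the restriction can be dropped, so the theorem of Tian and Huang is a special case. The threshold $1/\kappa$ is sharp when $X=L^2([0,1];Y)$, and in $L^p[0,1]$, $p\ne2$, convergence can fail for arbitrarily small $q$. Gradient operators need no smallness condition. If $J\circ(\mu F-\gamma f)$ is the gradient of a quadratically coercive function that is uniformly convex on bounded sets, then the method converges strongly in every such $X$, provided the parameters vary slowly and $f,F$ satisfy a weakened Lipschitz condition. We apply the results to the split feasibility problem.

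## 1. Introduction

Throughout, $X\neq\{0\}$ is a real, uniformly convex and uniformly smooth Banach space, and $J:X\to X^*$ is its normalized duality mapping. We write $\operatorname{Lip}(T)$ for the least Lipschitz constant of a mapping $T$. Let $C\subset X$ be nonempty, closed and convex, and let $h:C\to\mathbb R$ be convex and lower semicontinuous. We consider the problem

$$\min_{x\in C}h(x), \tag{1}$$

whose solution set $S$ is always assumed nonempty. For $r>0$, the proximal mapping, or metric resolvent, is

$$T_rx=\operatorname*{argmin}_{y\in C}\Big\{h(y)+\frac1{2r}\|y-x\|^2\Big\}. \tag{2}$$

In 2014, building on work of Yamada [2] and Jung [3], Tian and Huang [1] studied the following scheme in a Hilbert space:

$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\alpha_n\gamma f(x_n)+\big((1-\beta_n)I-\alpha_n\mu F\big)u_n+\beta_nx_n. \tag{3}$$

They took a $\rho$-contraction $f$ and a $k$-Lipschitz, $\eta$-strongly monotone operator $F$, with $0<\mu<2\eta/k^2$ and $0<\gamma\rho<\tau:=\mu\eta-\mu^2k^2/2$. They required all three parameter sequences to have bounded variation, and

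$$\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \limsup\beta_n<1,\qquad \liminf r_n>0. \tag{4}$$

Their Theorem 8 gives strong convergence to the solution of

$$z\in S,\qquad \big\langle J\big((\mu F-\gamma f)z\big),\,x-z\big\rangle\ge0\quad\forall x\in S, \tag{5}$$

where $J=I$ in their setting.

Weaker control conditions are known in Hilbert spaces. In 2012, Wang and Cui [4] showed that (4) suffices for a constant $f$ and $\mu F=I$. In 2026, Sulaver [5] treated a viscosity scheme for convex potentials under the condition $\alpha_n/r_n\to0$, even allowing exceptional indices, and showed that this scale is sharp.

Outside Hilbert spaces, $T_r$ can increase the distance to a minimizer, and the standard strongly convergent methods use different iterations; see the survey [6]. Ohsawa and Takahashi [7] keep the metric resolvent but add a projection onto two half-spaces. Kohsaka and Takahashi [8] use a Bregman-type resolvent and average in the dual space. Results for accretive operators, such as [9], concern nonexpansive resolvents and do not cover (2). Kido [10] proved that metric resolvents converge to the metric projection as $r\to\infty$ at a fixed base point. We know of no earlier convergence theorem for (3) itself, with general nonlinear $f$ and $F$, in a non-Hilbert space.

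In this paper we leave (3) unchanged and prove three results. The constants $q$ and $\kappa$ are those of the abstract.

- If $\kappa<\infty$ and $\kappa q<1$, then (3) converges strongly under conditions (P1)–(P3) below. In Hilbert spaces (P3) is not needed, and the result contains [1, Theorem 8] (Theorem 9 and Corollary 10).
- If $\mu F-\gamma f$ is the steepest ascent field of a suitable convex function, satisfies a continuity condition, and the parameters vary slowly, then (3) converges strongly with no condition on $\kappa$ or $q$. This covers $L^p$ for $1<p<\infty$ (Theorem 11).
- In $L^2([0,1];Y)$ the method can fail as soon as $\kappa q>1$. In $L^p[0,1]$, $p\neq2$, it can fail for every $q>0$. In both examples (5) has a unique solution (Theorem 12 and Corollary 13).

Several ideas in the proofs come from elsewhere. Testing a proximal step at a point between the current iterate and a minimizer is a device used by Nesterov [11]; Kovalev [12] uses it for weight decay in arbitrary norms. The separation argument in Lemma 5 is a form of the S-procedure of control theory [13], and the energy in Theorem 9 is modelled on Lur'e–Popov Lyapunov functions. The energy in Theorem 11 is familiar from hierarchical minimization with inner product norms [14].

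## 2. Preliminaries

We use the following standard facts; see, for example, [15]. The mapping $J$ satisfies $J(\lambda x)=\lambda Jx$ for real $\lambda$ and is the derivative of $\frac12\|\cdot\|^2$. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. On bounded sets, $\|\cdot\|^2$ is uniformly convex and $J$ is uniformly monotone. Moreover,

$$\langle Jx-Jy,x-y\rangle\ge(\|x\|-\|y\|)^2. \tag{6}$$

The metric projection $P_K$ onto a nonempty closed convex set $K$ is continuous. For $1<p<\infty$, the Bochner space $L^p(X)=L^p([0,1];X)$ is again uniformly convex and uniformly smooth. It is isometric to $L^p(L^p(X))$ and to $L^p(X)\oplus_pL^p(X)$. The duality mapping of $L^2(X)$ acts pointwise.

The first lemma records the usual optimality conditions.

**Lemma 1.** *A point $u\in C$ equals $T_rx$ if and only if*

$$r\big(h(u)-h(y)\big)\le\langle J(x-u),u-y\rangle\quad\forall y\in C.$$

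*A point $u\in K$ equals $P_Kx$ if and only if $\langle J(x-u),y-u\rangle\le0$ for all $y\in K$.*

**Definition 2.** A mapping $T$ between subsets of Banach spaces is *almost Lipschitz* if for each $\varepsilon>0$ there is $L_\varepsilon$ such that

$$\|Tx-Ty\|\le L_\varepsilon\|x-y\|+\varepsilon(1+\|x\|+\|y\|)\quad\text{for all }x,y.$$

A continuous convex function $\Psi:X\to\mathbb R$ is *admissible* if it is uniformly convex on bounded sets and $\liminf_{\|x\|\to\infty}\Psi(x)/\|x\|^2>0$.

Almost Lipschitz mappings have at most linear growth, and they are closed under sums and compositions. They include all Lipschitz mappings. By homogeneity and uniform continuity on the unit ball, they also include $J$ and $J^{-1}$.

**Lemma 3.** *For each $\varepsilon>0$ there is $\nu>0$ such that, whenever $D>0$, $d\in X$ and $\|d'\|\le2D$,*

$$\nu\big(D\|Jd-Jd'\|-\varepsilon D^2\big)\le\langle Jd-Jd',d-d'\rangle.$$

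*Proof.* By homogeneity take $D=1$. If $\|d\|\ge4$, then by (6) the right side is at least $\|d\|\ge\frac23\|Jd-Jd'\|$. Now let $\|d\|\le4$. We may assume $\|Jd-Jd'\|>\varepsilon$. Uniform continuity of $J$ bounds $\|d-d'\|$ away from zero, and uniform monotonicity then bounds the right side away from zero. The left side is at most $6\nu$, so a small $\nu$ works. ∎

**Definition 4.** Let $\pi(X)\in[1,\infty]$ be the supremum of $\operatorname{Lip}(P_K)$ over all nonempty closed convex sets $K\subset X$. Put

$$\kappa=\kappa(X)=\pi(L^2(X)).$$

Thus $\kappa=1$ for Hilbert spaces, and $\kappa(X)=\pi(X)$ when $X=L^2(Y)$. The next lemma converts the Lipschitz bound into an inequality that can be summed along the iteration, with no loss in the constant.

**Lemma 5.** *If $\kappa<\infty$, then there is $m>0$ such that*

$$\langle J(v+e-y)-Jv,\,y\rangle+m\|y\|^2\le m\kappa^2\|e\|^2\quad\forall v,e,y\in X. \tag{7}$$

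*Conversely, if (7) holds for some $m>0$ with a number $k>0$ in place of $\kappa$, then $\pi(X)\le k$ and $\kappa\le k$. In particular, $\pi(X)\le\kappa$.*

*Proof.* Put $Z=L^2(X)$. For $v,e,y\in Z$ let

$$A=\langle J(v+e-y)-Jv,y\rangle,\qquad B=\|y\|^2-\kappa^2\|e\|^2.$$

The set of all pairs $(A,B)$ is a cone in $\mathbb R^2$. It is closed under addition because $Z\oplus_2Z$ is isometric to $Z$. Hence it is convex.

Suppose $A\ge0$. In $Z\oplus_2Z$ take $\mathbf v=(v,v+e-y)$, $\mathbf e=(e,-e)$ and $\mathbf y=(y,-y)$. Then

$$\langle J\mathbf v,\mathbf y\rangle=-A\le0,\qquad \langle J(\mathbf v+\mathbf e-\mathbf y),\mathbf y\rangle=A\ge0.$$

By Lemma 1, the projection onto the segment $[0,\mathbf y]$ sends $\mathbf v$ to $0$ and $\mathbf v+\mathbf e$ to $\mathbf y$. Therefore $\|y\|\le\kappa\|e\|$, that is, $B\le0$.

The cone thus misses the open positive quadrant. Separation gives $\lambda_1,\lambda_2\ge0$, not both zero, with $\lambda_1A+\lambda_2B\le0$ for all triples. Each of $A$ and $B$ takes a positive value: use $v=0$, $e=2y\neq0$ for $A$, and $e=0$, $y\ne0$ for $B$. So both multipliers are positive. Restricting to constant functions gives (7) with $m=\lambda_2/\lambda_1$.

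For the converse, given $K$ and $a,a'$, take $v=a-P_Ka$, $e=a'-a$ and $y=P_Ka'-P_Ka$. The first term of (7) is nonnegative by Lemma 1, so $\|y\|\le k\|e\|$. Since (7) passes to $L^2(X)$ by integration, the same argument applies there. ∎

We call $X$ *2-uniformly convex and 2-uniformly smooth* if there are $m_0,M_0>0$ such that

$$m_0\|y-x\|^2\le\|y\|^2-\|x\|^2-2\langle Jx,y-x\rangle\le M_0\|y-x\|^2\quad\forall x,y\in X. \tag{8}$$

Part (ii) of the next lemma is a classical phenomenon (compare [16]); we include a proof.

**Lemma 6.** *(i) The constant $\kappa$ is finite if and only if (8) holds for some $m_0,M_0>0$, and then $\kappa\le\sqrt{M_0/m_0}$.*

*(ii) If $1<p<\infty$ and $p\ne2$, then $\pi(L^p[0,1])=\infty$.*

*Proof.* (i) Let $V(y,x)\geq0$ be the middle expression in (8). Expansion gives

$$2\langle J(v+e-y)-Jv,y\rangle=V(v+e,v)-V(v+e,v+e-y)-V(v+e-y,v).$$

Under (8), the right side is at most $M_0\|e\|^2-m_0\|y\|^2$, and Lemma 5 gives the bound.

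Conversely, (7) with $e=0$ shows that $J$ is strongly monotone. Taking $e=y+d$ and the supremum over $\|y\|=\|d\|$ gives $\|J(v+d)-Jv\|\le4m\kappa^2\|d\|$. Integration along segments yields (8).

(ii) It suffices to consider lines in an isometric copy of $\ell_p^3$. Let $P$ be the projection onto $\mathbb Ry$, where $y=(y_1,-y_1,y_3)$ and $y_1,y_3>0$. Put $a=(1,1,0)$ and $b=(1+\psi,1-\psi,-\zeta)$, where $\psi>0$ is small and $\zeta>0$ is defined by

$$y_3\zeta^{p-1}=y_1\big((1+\psi)^{p-1}-(1-\psi)^{p-1}\big).$$

Then $Pa=Pb=0$, so $P(b+\lambda y)=\lambda y$ for every real $\lambda$.

Fix $s\in(0,1)$ and let $\psi\to0$. If $p>2$, take $y=(s,-s,1)$ and $\lambda=\zeta$; here $\psi=o(\zeta)$. If $p<2$, take $y=(1,-1,s)$ and $\lambda=-\psi$; here $\zeta=o(\psi)$. In both cases

$$\|b+\lambda y-a\|\le(2s+o(1))|\lambda|,\qquad \|\lambda y\|\ge|\lambda|.$$

Thus $\operatorname{Lip}(P)\ge1/(2s)$, and $s$ was arbitrary. ∎

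Condition (8) holds, for instance, for a Hilbert space $(X,|\cdot|)$ renormed by $\|x\|^2=|x|^2+\|Ux\|_{L^p}^2$, where $2\le p<\infty$ and $U$ is bounded and linear. Spaces satisfying (8) have type 2 and cotype 2, so they are isomorphic to Hilbert spaces [17]. This does not reduce our problem to the Hilbert case, because both (2) and (5) depend on the norm.

The last lemma is a variant of a well-known lemma of Xu [18].

**Lemma 7.** *Let $c_n\in[0,1]$ with $\sum c_n=\infty$, let $D_n\ge1$ be nondecreasing, and let $\varepsilon>0$. If real numbers $E_n$ satisfy $E_{n+1}\le(1-c_n)E_n+c_n\varepsilon D_n^2$ for large $n$, then $\limsup E_n/D_n^2\le\varepsilon$.*

*Proof.* For large $n$ we have $(E_{n+1}-\varepsilon D_{n+1}^2)^+\le(1-c_n)(E_n-\varepsilon D_n^2)^+$. Hence these positive parts tend to zero. ∎

## 3. Main Results

Let $f:X\to X$, $F:C\to X$ and $\gamma,\mu>0$. On $C$ define $G=\mu F-\gamma f$ and $g=I-G$. By Lemma 1, problem (5) is the fixed point equation $z=P_Sg(z)$.

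Let $\alpha_n\in(0,1)$, $\beta_n\in[0,1)$ and $r_n>0$. Define

$$a_1=1,\qquad a_{n+1}=\alpha_n+\beta_na_n,\qquad t_n=r_n/a_n.$$

Our basic conditions are:

- **(P1)** $\sum\alpha_n=\infty$ and $\alpha_n/(1-\beta_n)\to0$;
- **(P2)** $t_n\to\infty$.

By Lemma 7 with $c_n=1-\beta_n$, condition (P1) implies $a_n\to0$.

The *growth index* $\iota\in[0,\infty]$ is the infimum of those $c>0$ for which some positive sequence $t_n'$ satisfies

$$t_n'/t_n\to1,\qquad t'_{n+1}\le e^{c\alpha_n}t'_n\quad\text{for large }n. \tag{9}$$

For example, let $\alpha_n\sim An^{-\theta}$, $r_n\sim Bn^b$ and $\beta_n\to\beta<1$, where $A,B>0$, $0<\theta\le1$ and $b>-\theta$. Then $a_n\sim\alpha_n/(1-\beta)$, and (P1) and (P2) hold. We have $\iota=0$ if $\theta<1$, and $\iota\le(1+b)/A$ if $\theta=1$.

We first rewrite (3), assuming (P1). Fix $z\in S$. Translating the variable by $z$ and subtracting a constant from $h$ preserves the form of (3). We may therefore assume

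$$z=0,\qquad h(0)=0,\qquad h\ge0. \tag{10}$$

Put $\lambda_n=1-\alpha_n-\beta_n$ and $v_n=\gamma f(x_n)+(I-\mu F)u_n$, so that

$$x_{n+1}=\alpha_nv_n+\beta_nx_n+\lambda_nu_n.$$

Choose $N$ such that $\lambda_n>0$ and $a_n\le1/2$ for $n\ge N$. Starting from $\bar v_N=x_N/a_N$ and $w_N=0$, define

$$a_{n+1}\bar v_{n+1}=\beta_na_n\bar v_n+\alpha_nv_n,\qquad (1-a_{n+1})w_{n+1}=\beta_n(1-a_n)w_n+\lambda_nu_n. \tag{11}$$

Both recursions are convex combinations. In particular $w_n\in C$, and by induction $x_n=a_n\bar v_n+(1-a_n)w_n$. Set

$$d_n=\frac{x_n-u_n}{a_n},\qquad y_n=\bar v_n-d_n,\qquad b_n=\frac{\lambda_na_n}{1-a_{n+1}}\in(0,a_n].$$

Direct computation gives

$$u_n=w_n+a_n(y_n-w_n),\qquad w_{n+1}=w_n+b_n(y_n-w_n),\qquad 1-b_n=\frac{(1-\alpha_n)(1-a_n)}{1-a_{n+1}}. \tag{12}$$

The last identity shows that $\prod(1-b_n)=0$, so $\sum b_n=\infty$.

For a fixed $\Lambda\ge0$ write $\hat y_n=y_n+(\Lambda-1)w_n$. When $\Lambda a_n\le1$, apply Lemma 1 at the point $(1-\Lambda a_n)w_n\in C$. Convexity and (10) give

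$$t_n\big[h(u_n)-(1-\Lambda a_n)h(w_n)\big]\le a_n\langle Jd_n,\hat y_n\rangle. \tag{13}$$

Since $w_{n+1}=(1-b_n/a_n)w_n+(b_n/a_n)u_n$, it follows that

$$t_n\big[h(w_{n+1})-(1-\Lambda b_n)h(w_n)\big]\le b_n\langle Jd_n,\hat y_n\rangle. \tag{14}$$

For $\Lambda=1$ we have $\hat y_n=y_n$ and

$$\langle Jd_n,y_n\rangle\le\tfrac12\|\bar v_n\|^2-\tfrac12\|d_n\|^2. \tag{15}$$

Hence (13) yields

$$t_nh(u_n)+\tfrac12a_n\|d_n\|^2\le t_nh(w_n)+\tfrac12a_n\|\bar v_n\|^2. \tag{16}$$

Boundedness is not known in advance, so we measure errors against the running maximum

$$D_n=\max_{N\le i\le n}\max\Big\{1,\ \|w_i\|,\ \|\bar v_i\|,\ \sqrt{t_ih(w_i)}\Big\}.$$

We have $\|x_n-w_n\|\le2a_nD_n$, and (16) gives $\|x_n-u_n\|\le\sqrt{3a_n}\,D_n$. Therefore

$$\|x_n-w_n\|+\|u_n-w_n\|+\|w_{n+1}-w_n\|=o(D_n). \tag{17}$$

**Proposition 8.** *Let $f$ and $F$ be almost Lipschitz. Assume (P1), (P2), (10) and $\iota<\infty$.*

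*(i) For each $c>\iota$ there are nonnegative numbers $H_n=(1+o(1))\,t_nh(w_n)$ such that, for every fixed $\Lambda\ge0$ and all large $n$,*

$$H_{n+1}\le H_n+b_n\Big[(c-\Lambda)H_n+\langle Jd_n,\hat y_n\rangle+o(1)\big(D_n^2+\|d_n\|^2\big)\Big]. \tag{18}$$

*(ii) We have $\|\bar v_n-g(w_n)\|=o(D_n)$.*

*(iii) Let $\Psi$ be admissible, with $\Psi(0)=0$ and $\Psi\ge0$ on $S$. If*

$$\limsup_{n\to\infty}\frac{t_nh(w_n)+\Psi(w_n)}{D_n^2}\le0, \tag{19}$$

*then $x_n\to0$, $u_n\to0$ and $t_nh(u_n)\to0$.*

*Proof.* (i) Take $t'_n$ as in (9), and put $H_n=t_n'(1-a_n)^ch(w_n)$. By (12) and $e^{\alpha_n}\le(1-\alpha_n)^{-1}$,

$$t'_{n+1}(1-a_{n+1})^c\le t_n'(1-a_n)^c(1-b_n)^{-c}=:\sigma_nt_n,$$

where $\sigma_n\to1$. Multiplying (14) by $\sigma_n$ and using $h\ge0$, we obtain

$$H_{n+1}\le(1-b_n)^{-c}(1-\Lambda b_n)H_n+\sigma_nb_n\langle Jd_n,\hat y_n\rangle.$$

This gives (18), because $b_n\to0$, $H_n=O(D_n^2)$ and $\|\hat y_n\|\le\|d_n\|+O(D_n)$.

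(ii) Below, $L$ denotes constants independent of $n$ and $\varepsilon$. Fix $c>\iota$. By (15) and (18) with $\Lambda=1$, for large $i$,

$$H_{i+1}+\tfrac14b_i\|d_i\|^2\le H_i+Lb_iD_i^2. \tag{20}$$

Fix $\varepsilon\in(0,1)$. For large $n$ choose $k=k(n)<n$ with $\varepsilon\le\sum_{i=k}^{n-1}\alpha_i\le2\varepsilon$. Then $k(n)\to\infty$. Since

$$b_i\le2(1-\beta_i)a_i=2(\alpha_i+a_i-a_{i+1}),$$

we have $\sum_{i=k}^{n-1}b_i\le5\varepsilon$ for large $n$. Summing (20) gives $\sum_{i=k}^{n-1}b_i\|d_i\|^2\le LD_n^2$. By (12) and the Cauchy–Schwarz inequality,

$$\max_{k\le i\le n}\|w_i-w_n\|\le\sum_{i=k}^{n-1}b_i\big(2D_n+\|d_i\|\big)\le L\sqrt\varepsilon\,D_n.$$

By (11), $\bar v_n$ is a convex combination of $\bar v_k,v_k,\dots,v_{n-1}$. The weight of $\bar v_k$ is

$$\prod_{i=k}^{n-1}\Big(1-\frac{\alpha_i}{a_{i+1}}\Big)\le\exp\Big(-\frac{\varepsilon}{\sup_{i>k}a_i}\Big)\to0.$$

Also $\|\bar v_k-g(w_n)\|=O(D_n)$, and (17) gives $\|v_i-g(w_i)\|=o(D_i)$. Since $g$ is almost Lipschitz, for every $\delta>0$ we get

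$$\limsup_{n\to\infty}\frac{\|\bar v_n-g(w_n)\|}{D_n}\le L_\delta L\sqrt\varepsilon+3\delta.$$

Let $\varepsilon\to0$ and then $\delta\to0$.

(iii) Admissibility and (19) give $t_nh(w_n)+\|w_n\|^2\le L+o(D_n^2)$. By (ii) and the linear growth of $g$, the same kind of bound holds for $\|\bar v_n\|^2$. Hence $D_n^2\le L+o(D_n^2)$ along the indices at which $D_n$ increases. So $D_n$ is bounded.

Now (P2) gives $h(w_n)\to0$. All weak cluster points of $w_n$ therefore lie in $S$. So do those of $w_n/2$, because $S$ is convex and contains $0$. By weak lower semicontinuity,

$$\liminf\Psi(w_n)\ge0,\qquad \liminf\Psi(w_n/2)\ge0.$$

With (19), this shows that $t_nh(w_n)\to0$ and $\Psi(w_n)\to0$. The nonnegative quantity $\frac12\Psi(w_n)+\frac12\Psi(0)-\Psi(w_n/2)$ then tends to zero, and uniform convexity gives $w_n\to0$. The conclusions follow from (16) and (17). ∎

**Theorem 9.** *Suppose that $\kappa=\kappa(X)<\infty$ and that $f$ and $F$ are Lipschitz, with*

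$$q:=\gamma\operatorname{Lip}(f)+\operatorname{Lip}(I-\mu F)<\frac1\kappa.$$

*Assume (P1), (P2) and*

- **(P3)** *$\iota<\infty$ and $(1-1/\kappa)\,\iota<1-q$. This holds automatically if $\iota\le1$.*

*Then (5) has a unique solution $z$. For every $x_1\in X$, the sequences $x_n$ and $u_n$ in (3) converge strongly to $z$, and*

$$h(u_n)-\min_Ch=o(1/t_n). \tag{21}$$

*If $X$ is a Hilbert space, strong convergence holds without (P3).*

*Proof.* The mapping $g$ is $q$-Lipschitz, and $P_S$ is $\kappa$-Lipschitz by Lemma 5. So $P_Sg$ has a unique fixed point $z\in S$. Normalize as in (10) and put $v=g(0)$. Then $\langle Jv,x\rangle\le0$ for all $x\in S$.

First we choose the energy. By the hypotheses, there are $c>\iota$ and $\Lambda>\max\{1,c\}$ with $(1-1/\kappa)\Lambda<1-q$. Equivalently,

$$\vartheta:=\kappa(q+\Lambda-1)/\Lambda<1.$$

Take $m$ from Lemma 5, choose $m'\in(m\vartheta^2,m)$, and define

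$$\Psi(w)=m'\Lambda\|w\|^2-\langle Jv,w\rangle,\qquad E_n=H_n+\Psi(w_n),\qquad \ell_n=\langle Jv,w_n\rangle.$$

The function $\Psi$ is admissible, vanishes at $0$, and is nonnegative on $S$.

Next we estimate $E_{n+1}$. Apply (7) with $y=\hat y_n$ and $e=\bar v_n-v+(\Lambda-1)w_n$. Then $v+e-y=d_n$, and Proposition 8(ii) gives $\|e\|\le(q+\Lambda-1)\|w_n\|+o(D_n)$. Hence

$$\langle Jd_n,\hat y_n\rangle\le\langle Jv,\hat y_n\rangle-m\|\hat y_n\|^2+m\vartheta^2\Lambda^2\|w_n\|^2+o(D_n^2). \tag{22}$$

Since $w_{n+1}=(1-\Lambda b_n)w_n+\Lambda b_n(\hat y_n/\Lambda)$, convexity gives, for large $n$,

$$\Psi(w_{n+1})\le(1-\Lambda b_n)\Psi(w_n)+b_n\big(m'\|\hat y_n\|^2-\langle Jv,\hat y_n\rangle\big). \tag{23}$$

Add (18) and (23), and insert (22). We have $\|d_n\|^2\le2\|\hat y_n\|^2+O(D_n^2)$, so the term $-(m-m')\|\hat y_n\|^2$ absorbs $o(1)\|d_n\|^2$ up to $o(D_n^2)$. This leaves

$$E_{n+1}\le E_n-b_n\Big[(\Lambda-c)H_n+(m'-m\vartheta^2)\Lambda^2\|w_n\|^2-\Lambda\ell_n-o(D_n^2)\Big].$$

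For a sufficiently small fixed $\nu\in(0,1)$, it follows that

$$E_{n+1}\le(1-\nu b_n)E_n+b_n\big[\Lambda\ell_n^++o(D_n^2)\big]. \tag{24}$$

We claim that $\ell_n^+=o(D_n^2)$. If $D_n\to\infty$, this follows from $|\ell_n|\le\|v\|D_n$. If $D_n$ is bounded, then $w_n$ is bounded and $h(w_n)\to0$. Its weak cluster points then lie in $S$, so $\limsup\ell_n\le0$.

Lemma 7 applied to (24) now gives $\limsup E_n/D_n^2\le0$. This is (19), because $H_n-t_nh(w_n)=o(D_n^2)$. Proposition 8(iii) gives strong convergence and (21).

Finally, let $X$ be a Hilbert space and assume only (P1) and (P2). Here $\|u_n\|\le\|x_n\|$, so $\|v_n-v\|\le q\|x_n\|$. For $n\ge N$,

$$\|x_{n+1}-\alpha_nv\|\le\big(1-(1-q)\alpha_n\big)\|x_n\|. \tag{25}$$

Thus $x_n$ is bounded, and so are $u_n$, $v_n$, $\bar v_n$ and $w_n$. By (14) and (15),

$$h(w_{n+1})\le(1-b_n)h(w_n)+b_n\frac{\|\bar v_n\|^2}{2t_n}.$$

Lemma 7 gives $h(w_n)\to0$. Since $x_n-w_n=a_n(\bar v_n-w_n)\to0$, we get $\limsup\langle v,x_n\rangle\le0$. From (25),

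$$\|x_{n+1}\|^2\le\big(1-(1-q)\alpha_n\big)\|x_n\|^2+2\alpha_n\langle v,x_{n+1}\rangle.$$

By Lemma 7, $x_n\to0$, and hence $u_n\to0$. ∎

**Corollary 10.** *Theorem 8 of [1] holds under (4) alone, without its three bounded variation assumptions.*

*Proof.* The operator assumptions of [1] give $\operatorname{Lip}(I-\mu F)\le\sqrt{1-2\tau}\le1-\tau$ and $\gamma\operatorname{Lip}(f)<\tau$. So $q<1=1/\kappa$. Condition (4) implies (P1), hence $a_n\to0$, and hence (P2). ∎

This corollary is close to the Hilbert space results of [4, 5]. The main content of Theorem 9 is the non-Hilbert case.

By Lemma 6, Theorem 9 does not apply to $L^p$ for $p\ne2$. The next theorem does.

**Theorem 11.** *Let $X$ be any uniformly convex and uniformly smooth space, and let $f$ and $F$ be almost Lipschitz. Suppose that an admissible, Gâteaux differentiable function $\varphi$ satisfies*

$$\varphi'(x)=J\big((\mu F-\gamma f)x\big)\quad\forall x\in C.$$

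*Assume (P1), (P2) and $\iota=0$. Then, for every $x_1\in X$, the sequences $x_n$ and $u_n$ converge strongly to the unique minimizer $z$ of $\varphi$ over $S$. This point is the unique solution of (5), and (21) holds.*

*Proof.* The minimizer exists and is unique by admissibility, and (5) is its optimality condition. Normalize as in (10), with $\varphi(0)=0$.

Put $d_n'=\bar v_n-w_n$. Then $\|d_n'\|\le2D_n$ and $y_n-w_n=d_n'-d_n$. Proposition 8(ii) says that $d_n'=-G(w_n)+o(D_n)$. Since $G$ and $J$ are almost Lipschitz, (17) gives

$$\varphi'(w_n)=-Jd_n'+o(D_n),\qquad \varphi'(w_{n+1})=-Jd_n'+o(D_n).$$

By convexity, $\varphi(w_{n+1})-\varphi(w_n)\le\langle\varphi'(w_{n+1}),w_{n+1}-w_n\rangle$ and $\varphi(w_n)\le\langle\varphi'(w_n),w_n\rangle$. Therefore

$$\varphi(w_{n+1})-\varphi(w_n)\le b_n\Big[\langle Jd_n',d_n-d_n'\rangle+o(1)\big(D_n^2+\|d_n\|^2\big)\Big], \tag{26}$$

$$\varphi(w_n)\le-\langle Jd_n',w_n\rangle+o(D_n^2). \tag{27}$$

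Let $\Delta_n=\langle Jd_n-Jd_n',d_n-d_n'\rangle$. By (6), $\|d_n\|^2\le2\Delta_n+8D_n^2$.

Fix $\varepsilon>0$ and take $\nu$ from Lemma 3. Apply Proposition 8(i) with $\Lambda=\nu/2$ and $c=\varepsilon\Lambda$, which is allowed because $\iota=0$. Here $\hat y_n=d_n'-d_n+\Lambda w_n$. Put $E_n=H_n+\varphi(w_n)$. Combining (18), (26) and (27), for large $n$ we obtain

$$E_{n+1}\le(1-\Lambda b_n)E_n+b_n\Big[cH_n+\Lambda\langle Jd_n-Jd_n',w_n\rangle-\tfrac12\Delta_n+o(D_n^2)\Big].$$

By Lemma 3, the second and third terms in the bracket sum to at most $\Lambda\varepsilon D_n^2$. Also $cH_n\le(1+o(1))\Lambda\varepsilon D_n^2$. So eventually

$$E_{n+1}\le(1-\Lambda b_n)E_n+3\varepsilon\Lambda b_nD_n^2.$$

By Lemma 7, the upper limit in (19), with $\Psi=\varphi$, is at most $3\varepsilon$. That limit does not depend on $\varepsilon$. Hence (19) holds, and Proposition 8(iii) completes the proof. ∎

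Any admissible $\varphi$ with an almost Lipschitz derivative can be used, by taking $f=0$, $\mu=1$ and $F=J^{-1}\varphi'$. Examples are $\sum_{i=1}^k\|x-c_i\|^2$ with fixed $c_i\in X$, and $\|x\|^2+\psi(x)$ with $\psi$ convex and $\psi'$ Lipschitz.

We now show that, without the gradient structure, a restriction on $q$ is necessary.

**Theorem 12.** *Let $X=L^p(Y)$, where $1<p<\infty$ and $Y\ne\{0\}$ is uniformly convex and uniformly smooth. Let $q\in(0,1)$ satisfy*

$$q\,\pi(X)>2^{|1/2-1/p|}.$$

*Take $F=I$, $\gamma=\mu=1$ and $h=0$. There are a closed subspace $C$ and a mapping $f$ with $\operatorname{Lip}(f)\le q$ such that:*

*(i) problem (5) has exactly one solution;*

*(ii) whenever $\beta_n=0$, $r_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, there is $x_1\in C$ for which the sequence $x_n$ in (3) does not converge, even weakly.*

*Proof.* Write $\omega=2^{|1/2-1/p|}$. There are a closed convex set $K\subset X$ and points $a$ and $a+e$ with $\|P_K(a+e)-P_Ka\|>(\omega/q)\|e\|$. After translating and scaling, we may assume that $P_Ka=0$ and that $y=P_K(a+e)$ has norm one. Choose $\nu>1$ with $\nu\omega\|e\|\le q$.

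Define a continuous function $\chi:\mathbb R\to\mathbb R$ by $P_{\mathbb Ry}(a+\sigma e)=\chi(\sigma)y$. Since $[0,y]\subset K$, strict convexity gives $\chi(0)\le0$ and $\chi(1)\ge1$. The function

$$\bar\chi(s)=\int_0^1\big(\chi(\sigma+s)-\chi(\sigma)\big)\,d\sigma$$

is therefore differentiable, with $\bar\chi(0)=0$ and $\bar\chi'(0)=\chi(1)-\chi(0)\ge1$. Put $k=\nu\bar\chi'(0)>1$. Choose a small angle $\theta>0$ and then $\varepsilon>0$ such that

$$k\cos\theta>1+2\varepsilon,\qquad k\sin\theta>2\varepsilon. \tag{28}$$

We build the example in $Z=L^p(X)\oplus_pL^p(X)$, which is isometric to $X$. Write its elements as $x=(x^1,x^2)$. Let $C$ be the subspace of pairs of functions with values in $\mathbb Ry$. Define affine mappings $A:Z\to\mathbb R^2$ and $\Phi:\mathbb R^2\to Z$ by

$$(Ax)^i=\int_0^1\big(\langle Jy,x^i(\sigma)\rangle-\chi(\sigma)\big)\,d\sigma,\qquad \Phi(s)^i(\sigma)=a+(\sigma+s^i)e\qquad(i=1,2).$$

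For the $\ell_p$ norm on $\mathbb R^2$, we have $\operatorname{Lip}(A)\le1$ and $\operatorname{Lip}(\Phi)=\|e\|$.

Let $|\cdot|$ be the Euclidean norm on $\mathbb R^2$, let $R$ be the rotation through $\theta$, and let $\Pi$ be the Euclidean projection onto the disc $|s|\le\eta$. The mapping $R\Pi$ is nonexpansive for $|\cdot|$, so it is $\omega$-Lipschitz for the $\ell_p$ norm. Hence

$$f(x)=\Phi(\nu R\Pi Ax)$$

is $q$-Lipschitz and has bounded range.

The projection $P_C$ acts pointwise, so $AP_C\Phi(s)=(\bar\chi(s^1),\bar\chi(s^2))$. We can thus fix $\eta>0$ so small that

$$|AP_Cf(x)-kR\Pi Ax|\le\varepsilon|\Pi Ax|\quad\forall x\in Z. \tag{29}$$

(i) Here $S=C$ and $g=f$. Suppose $z=P_Cf(z)$ and put $s=Az$. If $s\ne0$, the component orthogonal to $s$ in (29) gives $k\sin\theta\le\varepsilon$, contrary to (28). So $s=0$ and $z=P_C\Phi(0)$. This point is indeed a solution, since $AP_C\Phi(0)=0$.

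(ii) We have $T_{r_n}=P_C$. Since $C$ is a subspace,

$$u_{n+1}=(1-\alpha_n)u_n+\alpha_nP_Cf(x_n),\qquad x_{n+1}-u_{n+1}=\alpha_n\big(f(x_n)-P_Cf(x_n)\big).$$

In particular, $x_n-u_n\to0$ uniformly in $x_1$. Put $s_n=Au_n$. By (29), there is $N$, independent of $x_1$, such that

$$s_{n+1}=(1-\alpha_n)s_n+\alpha_n(kR\Pi s_n+\xi_n),\qquad |\xi_n|\le2\varepsilon\eta\qquad(n\ge N). \tag{30}$$

The difference $s_N-\prod_{i<N}(1-\alpha_i)\,s_1$ is bounded independently of $x_1$, and $A(C)=\mathbb R^2$. So we can choose $x_1\in C$ with $|s_N|\ge\eta$. If $n\ge N$ and $|s_n|\ge\eta$, the component of (30) along $s_n$ gives

$$|s_{n+1}|\ge(1-\alpha_n)|s_n|+\alpha_n\eta(k\cos\theta-2\varepsilon)\ge\eta.$$

Thus $|s_n|\ge\eta$ for all $n\ge N$.

Suppose that $x_n$ converges weakly. Then $s_n\to s$ for some $s$ with $|s|\ge\eta$. Let $s^\perp$ be the unit vector orthogonal to $s$ with $Rs\cdot s^\perp>0$. By (30),

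$$(s_{n+1}-s_n)\cdot s^\perp\ge\alpha_n\big(\eta(k\sin\theta-2\varepsilon)-o(1)\big).$$

By (28) and $\sum\alpha_n=\infty$, this contradicts the convergence of $s_n$. ∎

**Corollary 13.** *Consider (3) with $F=I$, $\gamma=\mu=1$, $\beta_n=0$, and fixed parameters satisfying (P1), (P2) and $\iota\le1$. Let $q^*(X)$ be the supremum of those $q\in(0,1)$ for which $x_n$ converges strongly for every solvable problem (1), every $q$-Lipschitz $f$ and every $x_1$, with $\sup\emptyset=0$. Then*

$$q^*(L^2(Y))=\frac1{\pi(L^2(Y))}$$

*for every uniformly convex and uniformly smooth $Y\neq\{0\}$, where $1/\infty=0$. Moreover, $q^*(L^p[0,1])=0$ for $1<p<\infty$, $p\ne2$.*

*Proof.* For $X=L^2(Y)$ we have $\kappa(X)=\pi(X)$, so Theorems 9 and 12 give matching bounds. The second claim follows from Theorem 12 and Lemma 6(ii). ∎

**Remark 14.** In $L^2(Y)$, the condition $q\,\pi(X)<1$ is just what makes $P_Sf$ a contraction for every $S$ and every $q$-Lipschitz $f$. Corollary 13 shows that the iteration needs no stronger condition. We do not decide the boundary case $\kappa q=1$. For a general $X$ we prove only $q^*(X)\ge1/\kappa(X)$, and we do not claim that the restrictions on $\iota$ are optimal.

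## 4. Application

Let $W$ be a real Banach space, let $Q\subset W$ be nonempty, closed and convex, and let $B:X\to W$ be bounded and linear. The split feasibility problem of Censor and Elfving [19] asks for a point of

$$\Gamma=\{x\in C:\ Bx\in Q\}.$$

In [1, Theorem 12] both spaces are Hilbert spaces. In our setting the same algorithm reads

$$\begin{aligned}u_n&=\operatorname*{argmin}_{y\in C}\Big\{\operatorname{dist}(By,Q)^2+\frac1{r_n}\|y-x_n\|^2\Big\},\\ x_{n+1}&=\alpha_n\gamma f(x_n)+\big((1-\beta_n)I-\alpha_n\mu F\big)u_n+\beta_nx_n.\end{aligned} \tag{31}$$

No geometric assumption on $W$ is needed.

**Theorem 15.** *Suppose that $\Gamma\ne\emptyset$. Let $X$, $f$, $F$ and the parameters satisfy either the hypotheses of Theorem 9, including (P3), or those of Theorem 11. Then the sequences in (31) converge strongly to the unique solution of (5) with $S=\Gamma$, and*

$$\operatorname{dist}(Bu_n,Q)=o(t_n^{-1/2}).$$

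*Under the hypotheses of Theorem 11, the limit minimizes $\varphi$ over $\Gamma$.*

*Proof.* The function $h(x)=\frac12\operatorname{dist}(Bx,Q)^2$ is convex and continuous. Its minimum over $C$ is zero and is attained exactly on $\Gamma$. For this $h$, scheme (3) is (31). The convergence follows from Theorem 9 or Theorem 11, and the estimate follows from (21). ∎
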